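# The Optimal Slack for Concept Drift Detection with Stable Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A drift detector must decide whether the risk of a trained predictor has moved by more than a tolerance. Its slack is the additional movement needed to guarantee an alarm. We determine the optimal slack for error-stable learners, up to a universal constant, as a joint function of the stability, both window sizes, the confidence and the risk of the predictor. A single resampling test attains it at all risk levels. The result improves the guarantee of Harel, Crammer, El-Yaniv and Mannor (2014): the slack does not grow with the test window, does not depend on variations within a concept, and is smaller for accurate predictors. The matching lower bound holds for every test. It shows that the cube-root dependence on stability, familiar from cross-validation bounds, cannot be avoided.

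## 1. Introduction

A predictor deployed on a stream should be retrained when its risk changes. Its present risk can be measured on new examples. Its earlier risk is harder to measure, because the earlier examples were used to train it. Harel et al. (2014) address this difficulty by retraining on shuffled data. For a learner with error stability $\beta$, a training window of size $k$ and a test window of size $m\le k$, their main theorem gives, at fixed confidence, a slack of order

$$m\beta+m^{-1/2}+\eta ,$$

where $\eta$ bounds the variation of the risk inside a window. For the usual rate $\beta\asymp1/k$, this is at best of order $k^{-1/3}$, and it is constant when the windows have comparable sizes.

We show that when the predictor has risk $r$ and the tolerance is $\Delta$, the optimal slack is of order

$$\Gamma(r)=(r\beta L)^{1/3}+\sqrt{\beta L}+\sqrt{\frac{rL}{k}}+\frac Lk+\sqrt{\frac{(r+\Delta)L}{m}}+\frac Lm,\qquad L=\log\frac{26}{\delta}. \tag{1}$$

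Here $\delta$ is the allowed error probability.

The upper bound (Theorem 3) resamples inside the training window and lets the data choose how many examples to hold out. It needs neither $r$ nor $\eta$, and this adaptation costs no logarithmic factor. The lower bound (Theorem 5) is our main technical contribution. It constructs a stable learner for which no test can reliably separate a stream without drift from one whose risk jumps by a further constant multiple of (1).

### 1.1. Related Work

The closest work is Theorem 3 of Harel et al. (2014), whose testing problem we keep. Yu et al. (2017) use a similar permutation analysis within a hierarchical detector.

Error stability was introduced by Kearns & Ron (1999), and we use the form given by Bousquet & Elisseeff (2002). Cubic exponents in deviation bounds go back to Devroye & Wagner (1979). For i.i.d. data, Cornec (2010) bounds the error of cross-validation by a stability bias plus a Hoeffding term, and obtains the rate $k^{-1/3}$. Our preliminary Proposition 2 adapts that argument to the drift problem. Averaging over splits by Jensen's inequality is also classical (Hoeffding, 1963; Blum et al., 1999). Theorem 3 improves on the cube-root rate whenever the risk is small.

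Under the stronger assumption of *uniform* stability, the training error estimates the risk within $O(\beta L+\sqrt{L/k})$. Nguyen-Cung & Nguyen (2026) proved this by removing a logarithm from the bound of Bousquet et al. (2020), and Dewasurendra (2026) showed that it is sharp. Theorem 5 shows that no estimator attains this rate under error stability. The distinction matters for the zero-one loss. For example, a histogram classifier whose cells have probability at most $\beta$ has error stability $\beta$, but uniform stability $1$.

Earlier negative results concern particular estimators (Aghbalou et al., 2022; Nachum et al., 2026), black-box tests (Luo & Barber, 2024), or learners without a stability constraint (Gastpar et al., 2024). We know of no earlier cube-root lower bound for all procedures under error stability. Our construction uses three standard tools: additive masking as in private computation (Feige et al., 1994), bent functions (Rothaus, 1976), and Le Cam's method (see Tsybakov, 2009).

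## 2. Detection Scheme

We observe independent examples $z_t\sim\mathcal D_t$, $t=1,\dots,n$, with $n=k+m$. The training window is $I=[1,k]$ and the test window is $J=[k+1,n]$. A deterministic algorithm $A$ maps $S=(z_1,\dots,z_k)$ to the predictor $f=A_S$. The loss $\ell$ takes values in $[0,1]$, and all maps are measurable. For a predictor $g$ and an index set $T$, write

$$R_t(g)=\mathbb E_{z\sim\mathcal D_t}\ell(g,z),\qquad R_T(g)=\frac1{|T|}\sum_{t\in T}R_t(g),\qquad \hat R_T(g)=\frac1{|T|}\sum_{t\in T}\ell(g,z_t).$$

**Definition 1** (Error stability). *The algorithm $A$ has error stability $\beta\in[0,1]$ on the stream if $|R_t(A_S)-R_t(A_{S^{\setminus i}})|\le\beta$ for all $S\in\mathcal Z^k$, all $i\le k$ and all $t$. Here $S^{\setminus i}$ is $S$ without its $i$-th example.*

The hypotheses are

$$\mathcal H_0:\ |R_I(f)-R_J(f)|\le\Delta,\qquad \mathcal H_1:\ |R_I(f)-R_J(f)|\ge\Delta+\gamma. \tag{2}$$

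Both are events, since $f$ is random. A test *errs* if it raises an alarm when $\mathcal H_0$ holds, or raises none when $\mathcal H_1$ holds. With $p=m/n$, the slack of Harel et al. is

$$\gamma_{\rm old}=\frac{12m\beta+2\sqrt{2\log(4/\delta)/m}+2\eta}{(1-p)(1+2p)}. \tag{3}$$

We do not restrict the variation of the risk within a window, so noisy and noiseless changes are treated together. All proofs are in the supplementary material.

### 2.1. Abrupt (noisy) change

The term $m\beta$ in (3) reflects a real bias caused by shuffling the windows together. Suppose the examples equal $0$ on $I$ and $1$ on $J$. Let the loss of $A_S$ at every point be the number of ones in $S$ divided by $k$. Then $\beta=1/k$ and $f$ has zero loss everywhere, yet the average shuffled loss is $m/n$.

We therefore resample inside $I$ only. Fix any example $z_0$. For $T\subseteq I$, let $S^T$ be $S$ with the entries in $T$ overwritten by $z_0$, and put $g_T=A_{S^T}$. Define

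$$\hat R_{ord}=\hat R_J(f),\qquad \hat R_{(h)}=\binom kh^{-1}\sum_{T\subseteq I,\ |T|=h}\hat R_T(g_T).$$

**Proposition 2** (Fixed hold-out size). *Let $A$ have error stability $\beta$, let $1\le h\le k$, and put*

$$\tau_h=2\beta h+\sqrt{\tfrac12\left(\tfrac1h+\tfrac1m\right)\log\tfrac2\delta}.$$

*For the slack $\gamma=2\tau_h$, the test that raises an alarm when $|\hat R_{ord}-\hat R_{(h)}|>\Delta+\tau_h$ errs with probability at most $\delta$. If $h=\min\{k,m\}$, then $2\tau_h\le\gamma_{\rm old}$ for all values of the parameters.*

The best $h$ depends on $R_I(f)$, which is both unknown and random. We choose it from a pilot estimate. Let

$$\varepsilon=\max\{\sqrt{\beta L},\,L/k\},\qquad B(v,s)=\sqrt{\frac{2vL}{s}}+\frac{L}{3s},$$

and for $j\ge0$ let

$$r_j=8^{j+1}\varepsilon,\qquad h_j=\min\{k,\lceil2^jL/\varepsilon\rceil\}.$$

The cells $U_0=[0,r_0]$ and $U_j=(r_{j-1},r_j]$, $j\ge1$, partition $[0,\infty)$.

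> **Algorithm 1: Adaptive resampling test**
>
> **Input:** $A$, the two windows, $\beta$, $\Delta$, $\delta$.
>
> 1. Find $\hat\jmath$ such that $\hat R_{(h_0)}\in U_{\hat\jmath}$.
> 2. Set $\hat h=h_{\hat\jmath}$ and $\hat r=r_{\hat\jmath+1}$.
> 3. Set $\tau=2\beta\hat h+B(2\hat r,\hat h)+B(\hat r+\Delta,m)$.
> 4. Raise an alarm if and only if $|\hat R_{ord}-\hat R_{(\hat h)}|>\Delta+\tau$.

**Theorem 3** (Detection of an abrupt change). *There is a universal constant $C$ with the following property. Let $A$ have error stability $\beta$, and let $\Delta\ge0$ and $\delta\in(0,1)$. For the hypotheses (2) with slack*

$$\gamma=C\,\Gamma\big(R_I(f)\big),$$

*Algorithm 1 errs with probability at most $\delta$.*

The parameters enter as follows.

1. **Test window.** The slack decreases in $m$. For $\beta\asymp1/k$ and fixed $\delta$, it is $O(k^{-1/3})$ for every $m\ge k^{2/3}$.
2. **Risk.** If $\beta\asymp 1/k$ and both $R_I(f)$ and $\Delta$ are $O(k^{-1/2})$, then $m\ge k^{1/2}$ already gives slack $O(k^{-1/2})$. No choice of $m$ achieves this in (3).
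3. **Variations.** The rate $\eta$ appears in neither the test nor the guarantee.
4. **Stability.** It is used only at sample size $k$, and only for the distributions in the training window.

### 2.2. Gradual drift

To detect slow drift, Harel et al. keep $f$ fixed and inspect later windows $J_1,\dots,J_M$, each of size $m$. Our baseline $\hat R_{(\hat h)}$ does not involve these windows, so it is computed once. Only the test-window terms pay for the multiple comparisons.

**Theorem 4** (Detection of a gradual change). *Under the assumptions of Theorem 3, apply Algorithm 1 to each $J_i$. Replace $L$ by $L+\log M$ in $B(\hat r+\Delta,m)$ and in the last two terms of (1). With the resulting slack, the probability that any of the $M$ tests errs is at most $\delta$.*

## 3. Limits of Any Test Procedure

A test is now an arbitrary, possibly randomized, function of the $n$ examples. It knows $A$ and all parameters, and its computation is unrestricted.

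**Theorem 5** (Optimality). *Let $k,m\ge1$, $\beta\in[0,1]$, $r,\Delta\in[0,1/4]$ and $\delta\in(0,1/10]$. Put*

$$\gamma=\tfrac1{400}\min\{1,\Gamma(r)\}.$$

*There exist a finite example space, a loss and a deterministic symmetric algorithm $A$ with the following property. For every test there is a stream, identically distributed within each window, on which $A$ has error stability $\beta$ and either*

$$\mathbb P(\mathcal H_0\text{ and alarm})>\delta\qquad\text{or}\qquad\mathbb P\big(\mathcal H_1,\ R_I(f)\le r,\text{ and no alarm}\big)>\delta .$$

*If $\Delta=0$, the stream in the first case is i.i.d.*

Since $\Gamma$ is increasing, Theorems 3 and 5 agree up to a universal constant at every risk level in this range. For $r=1/4$ and $\beta=1/k$, no test has slack $o(k^{-1/3})$, whatever the size of the test window, and even when $\eta=0$.

The idea is to make evidence about the risk visible only to complete groups of $d$ examples. The training window then holds about $k/d$ noisy bits of evidence. One example belongs to a fraction $d/k$ of the groups, so a hidden change $\gamma$ in the risk is compatible with stability about $\gamma d/k$. At constant risk, the change is undetectable when $\gamma^2k/d\lesssim L$. Eliminating $d$ gives $\gamma^3\asymp\beta L$.

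The difficulty is that Definition 1 covers *every* training set, including sets that the stream would never generate. A bent function resolves this: it fixes the magnitude of each group's bias, whatever data the other members supply.

## 4. Discussion

Expression (1) separates two costs. Four of its terms are the sampling errors of the two windows. The other two, $(r\beta L)^{1/3}+\sqrt{\beta L}$, are the price of estimating the baseline risk from the examples used for training. Further test data cannot remove this price.

The optimality is in the worst case. The hard learner is artificial and has a very large input space, and particular learners may admit better tests. We have not determined the sharp constant. As in the theorem of Harel et al., our guarantees concern the full average over splits. Given the data, $P$ random splits approximate $\hat R_{(h)}$ within $\sqrt{\log(2/\delta')/(2P)}$ with probability at least $1-\delta'$, by Hoeffding's inequality.

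## Supplementary Material

### A. Proofs of the upper bounds

Write $R=R_I(f)$, and let $\operatorname{avg}_T$ denote the average over subsets of $I$ of size $h$. Two samples that differ in one position coincide once that position is deleted. Applying Definition 1 twice for each overwritten entry gives

$$|R_t(g_T)-R_t(f)|\le2\beta h\qquad\text{for all }t\in I. \tag{4}$$

Put $\bar R_{(h)}=\operatorname{avg}_TR_T(g_T)$. Since $\operatorname{avg}_TR_T(f)=R$, we have

$$|\bar R_{(h)}-R|\le2\beta h. \tag{5}$$

Given $S^T$, the losses $\ell(g_T,z_t)$, $t\in T$, are independent and have means $R_t(g_T)$.

**Proof of Proposition 2.** Jensen's inequality over $T$, followed by Hoeffding's lemma given $S^T$, shows that for all real $\theta$,

$$\mathbb E\,e^{\theta(\hat R_{(h)}-\bar R_{(h)})}\le e^{\theta^2/(8h)}.$$

Also $\mathbb E[e^{\theta(\hat R_{ord}-R_J(f))}\mid S]\le e^{\theta^2/(8m)}$. The variable $\hat R_{(h)}-\bar R_{(h)}$ is a function of $S$, so the two bounds multiply. By Chernoff's bound and (5), with probability at least $1-\delta$,

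$$\big|(\hat R_{ord}-\hat R_{(h)})-(R_J(f)-R)\big|<\tau_h .$$

On this event the test does not err.

Now let $h=\min\{k,m\}$, so that $2\tau_h\le4m\beta+2\sqrt{\log(2/\delta)/h}$. The denominator $D=(1-p)(1+2p)$ in (3) is at most $9/8$. Since $(1-p)(1+2p)^2\le2$, we also have $D^2\le2k/n\le2h/m$. Hence

$$\gamma_{\rm old}\ge\tfrac{32}3m\beta+2\sqrt{\log(4/\delta)/h}\ge2\tau_h.\qquad\square$$

For Theorem 3 we use Bernstein's bound in the following form. Suppose an event $F$, a random variable $Y$ and numbers $\pi,v\ge0$, $s>0$ satisfy

$$\mathbb E[1_Fe^{\theta sY}]\le\pi\exp\{sv(e^\theta-1-\theta)\}\quad\text{for all real }\theta.$$

Then

$$\mathbb P\big(F,\ |Y|>B(v,s)\big)\le2\pi e^{-L}. \tag{6}$$

This is Chernoff's bound with $e^\theta-1-\theta\le\theta^2/(2-2|\theta|/3)$ for $|\theta|<3$ (Boucheron et al., 2013, Section 2.4). We also use $\mathbb Ee^{\theta X}\le\exp\{(e^\theta-1)\mathbb EX\}$ for $X\in[0,1]$. Conditioning on $S$, these two facts give

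$$\mathbb P\big(|\hat R_{ord}-R_J(f)|>B(R_J(f),m)\big)\le2e^{-L}. \tag{7}$$

The next lemma bounds the probability of a deviation at a given risk level in proportion to the probability that the risk is near that level. This is why adaptation costs no logarithmic factor.

**Lemma 6.** *For every $h\le k$ and every interval $U\subseteq[0,u]$,*

$$\mathbb P\Big(R\in U,\ |\hat R_{(h)}-R|>2\beta h+B(u+2\beta h,h)\Big)\le2e^{-L}\,\mathbb P\big(\operatorname{dist}(R,U)\le4\beta h\big).$$

*Proof.* Let $F=\{R\in U\}$, $v=u+2\beta h$ and $\pi=\mathbb P(\operatorname{dist}(R,U)\le4\beta h)$. Define

$$F_T=\{\operatorname{dist}(R_I(g_T),U)\le2\beta h\},\qquad E_T=\exp\{\theta h\hat R_T(g_T)-(e^\theta-1)hR_T(g_T)\}.$$

By (4), $F\subseteq F_T$ and $\mathbb P(F_T)\le\pi$. The event $F_T$ is determined by $S^T$, and $\mathbb E[E_T\mid S^T]\le1$. Therefore

$$\mathbb E[1_FE_T]\le\mathbb E[1_{F_T}E_T]\le\pi.$$

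On $F$ we have $\bar R_{(h)}\le v$ by (5). Since $e^\theta-1-\theta\ge0$, Jensen's inequality gives, on $F$,

$$\exp\{\theta h(\hat R_{(h)}-\bar R_{(h)})-hv(e^\theta-1-\theta)\}\le\exp\{\theta h\hat R_{(h)}-(e^\theta-1)h\bar R_{(h)}\}\le\operatorname{avg}_TE_T .$$

Multiply by $1_F$ and take expectations. Then apply (6) to $Y=\hat R_{(h)}-\bar R_{(h)}$ and use (5). $\square$

**Proof of Theorem 3.** Since $\beta L\le\varepsilon^2$ and $\beta\le\varepsilon$,

$$\beta h_j\le(2^j+1)\varepsilon,\qquad L/h_j\le\max\{L/k,\,2^{-j}\varepsilon\}\le\varepsilon. \tag{8}$$

Terms with a negative index are omitted below. Let $D_j=56\cdot8^{\max\{j-2,0\}}\varepsilon$. We have $r_{j+1}-r_j\ge D_j$, and $r_{j-1}-r_{j-2}=D_j$ for $j\ge2$. So a nonnegative number at distance less than $D_j$ from $U_j$ lies in

$$U_j^+=U_{j-1}\cup U_j\cup U_{j+1}.$$

*Step 1: a good event.* For $h\in\{h_0,h_{j-1},h_j,h_{j+1}\}$, (8) gives $4\beta h\le12\cdot2^j\varepsilon<D_j$ and $2\beta h\le r_j$. By Lemma 6,

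$$\mathbb P\big(R\in U_j,\ |\hat R_{(h)}-R|>2\beta h+B(2r_j,h)\big)\le2e^{-L}\,\mathbb P(R\in U_j^+).$$

Since $\sum_j\mathbb P(R\in U_j^+)\le3$, the sum over all $j$ and the four values of $h$ is at most $24e^{-L}$. With the event in (7), the total is at most $26e^{-L}=\delta$. Assume from now on that none of these events occurs, and let $j$ be the index with $R\in U_j$.

*Step 2: the pilot.* By (8),

$$|\hat R_{(h_0)}-R|\le\big(\tfrac{13}3+2\cdot8^{(j+1)/2}\big)\varepsilon<D_j .$$

For the last inequality, the bracket is below $50$ when $j\le2$, and it grows by a factor below $8$ at each later step. Thus $|\hat\jmath-j|\le1$. It follows that $R\le r_j\le\hat r$ and

$$|\hat R_{(\hat h)}-R|\le2\beta\hat h+B(2\hat r,\hat h). \tag{9}$$

*Step 3: the decision.* If $R_J(f)\le R+\Delta$, then (7) and (9) show that $\hat R_{ord}-\hat R_{(\hat h)}$ is within $\tau$ of $R_J(f)-R$. So there is no alarm under $\mathcal H_0$, and there is an alarm if $R-R_J(f)>\Delta+2\tau$.

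Otherwise $R_J(f)=R+\Delta+x$ with $x>0$, and

$$B(R_J(f),m)\le B(\hat r+\Delta,m)+\sqrt{2xL/m}\le B(\hat r+\Delta,m)+x/2+L/m.$$

Hence $\hat R_{ord}-\hat R_{(\hat h)}\ge\Delta+x/2-\tau-L/m$, and there is an alarm if $x>4\tau+2L/m$. It remains to show that $\tau=O(\Gamma(R))$.

*Step 4: the size of $\tau$.* Let $R'=\max\{R,\varepsilon\}$. Then $8^j\varepsilon\le R'$, $\hat r\le512\cdot8^j\varepsilon$ and $\varepsilon\le\Gamma(R)$. Since $\sqrt{\varepsilon L/m}\le\varepsilon+L/m$, we get $B(\hat r+\Delta,m)=O(\Gamma(R))$.

If $\varepsilon=L/k$, then $\hat h=k$ and $\beta k\le\varepsilon$. Also $B(2\hat r,k)=O(\sqrt{RL/k}+\varepsilon)$, as required.

If $\varepsilon=\sqrt{\beta L}$, then (8) gives

$$2\beta\hat h+B(2\hat r,\hat h)=O\big(2^j\varepsilon+\sqrt{R'L/k}\big).$$

Here $2^j\varepsilon=(8^j\varepsilon\cdot\beta L)^{1/3}\le(R\beta L)^{1/3}+\varepsilon$ and $\sqrt{R'L/k}\le\sqrt{RL/k}+\varepsilon$. All implied constants are universal. $\square$

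**Proof of Theorem 4.** The events obtained from Lemma 6 involve only $S$, and have total probability at most $24e^{-L}$. Apply (7) to each $J_i$ with $L+\log M$ in place of $L$. These $M$ events have total probability at most $2e^{-L}$. Outside all these events, Steps 2–4 apply to every window. $\square$

### B. Proof of Theorem 5

For distributions on a finite set, let $\operatorname{aff}(P,Q)=\sum_\omega\sqrt{P(\omega)Q(\omega)}$. This affinity is multiplicative over products. Le Cam's inequality (Tsybakov, 2009, Lemma 2.3) states that $\sum_\omega\min\{P(\omega),Q(\omega)\}\ge\frac12\operatorname{aff}(P,Q)^2$. Thus every test satisfies

$$P(\text{alarm})+Q(\text{no alarm})\ge\tfrac12\operatorname{aff}(P,Q)^2. \tag{10}$$

Set $\lambda=L/30$. For $\delta\le1/10$,

$$\lambda>\tfrac16\qquad\text{and}\qquad0.45\,e^{-4\lambda}=0.45\,(\delta/26)^{2/15}>2\delta. \tag{11}$$

Both inequalities hold at $\delta=1/10$, and persist as $\delta$ decreases.

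Let $\rho$ be the smaller of $1/6$ and the largest of the six numbers

$$\Big(\frac{r\beta\lambda}2\Big)^{1/3},\quad\sqrt{\beta\lambda},\quad\sqrt{\frac{r\lambda}{2k}},\quad\frac\lambda k,\quad\sqrt{\frac{(r+\Delta)\lambda}m},\quad\frac\lambda m. \tag{12}$$

Comparing term by term, $\Gamma(r)$ is at most $83$ times the largest of them. Hence $\gamma\le\rho/4$, and it suffices to hide a change of size $\Delta+\rho/4$.

#### B.1. The test-window terms

Suppose $\rho$ is at most one of the last two numbers in (12). Take $\mathcal Z=\{0,1\}$, the loss $\ell(g,z)=z$ and a constant algorithm. Let $p_0=r+\Delta$. Training examples are Bernoulli$(r)$. Test examples are Bernoulli$(p_0)$ in the null stream and Bernoulli$(p_0+\rho)$ in the alternative stream.

Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$, one minus the affinity of these two Bernoulli laws is at most

$$\frac12\Big(\frac{\rho^2}{2p_0+\rho}+\frac{\rho^2}{2-2p_0-\rho}\Big)\le\frac{\rho^2}{p_0+\rho}\le\min\Big\{\frac16,\frac\lambda m\Big\}.$$

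Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the two streams have squared affinity at least $e^{-4\lambda}$. The claim follows from (10) and (11).

From now on, $\rho$ is at most one of the first four numbers in (12).

#### B.2. Sharing a biased bit

Let $d\ge1$, $b=2^{-s_1}$ and $q=2^{-s_2}$, with integers $s_1,s_2\ge0$. Let $V=\mathbb F_2^{s_1}\times\mathbb F_2^{s_1}\times\mathbb F_2^{s_2}$. For $w=(w',w'',w''')\in V$ put

$$Q(w)=\langle w',w''\rangle,\qquad\chi(w)=(-1)^{Q(w)}\,1\{w'''=0\}.$$

With averages taken uniformly over $V$,

$$\mathbb E_w\,\chi(w)(-1)^{\langle a,w\rangle}=qb\,(-1)^{Q(a)},\qquad\mathbb E_a\,(-1)^{Q(a)+\langle a,w\rangle}=b\,\chi(w). \tag{13}$$

In the first identity, averaging over $w'$ forces $w''=a'$. In the second, averaging over $a'$ and $a'''$ forces $a''=w'$ and $w'''=0$.

A *key* for a group of $d$ members is a tuple $(a,c_1,\dots,c_d)\in V\times\mathbb F_2^d$. Its *type* is $\sigma=(-1)^{Q(a)+\sum_ic_i}$. Member $i$ draws a *share* $(w_i,y_i)$ by choosing $w_i$ uniformly in $V$ and setting $y_i=\langle a,w_i\rangle+c_i$.

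Any $d$ elements of $V\times\mathbb F_2$ can be decoded, without the key, as

$$\phi=\chi\Big(\sum_iw_i\Big)(-1)^{\sum_iy_i}\in\{-1,0,1\}.$$

Write $p_\pm=q(1\pm b)/2$.

**Lemma 7.**

(a) *Fix a key and arbitrary values for $d-1$ of the shares, and draw the remaining share. Then $\mathbb P(\phi=1)\in\{p_-,p_+\}$. If the fixed values are consistent with the key, this probability is $p_\sigma$.*

(b) *Draw a uniform key of type $\sigma$, and then one share for each member. The shares have density $1+\sigma b\phi$ with respect to the uniform distribution, and every proper subset of them is uniform. The laws for the two types have affinity at least $1-qb^2$.*

*Proof.* (a) Let $i$ be the remaining member, and let $(W,Y)$ be the sum of the fixed shares. The vector $W+w_i$ is uniform, so $\mathbb P(\phi\ne0)=q$. By the first identity in (13),

$$\mathbb E\phi=qb\,(-1)^{Q(a)+c_i+Y+\langle a,W\rangle}.$$

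Thus $\mathbb P(\phi=1)=(q+\mathbb E\phi)/2\in\{p_-,p_+\}$. For consistent shares, $Y+\langle a,W\rangle=\sum_{l\ne i}c_l$, so the sign is $\sigma$.

(b) The vector $a$ is uniform. Given $a$, the bits $c_i$ are uniform subject to one parity constraint. So given $a$, the shares have density

$$1+\sigma(-1)^{Q(a)+\langle a,\sum_iw_i\rangle+\sum_iy_i}.$$

Averaging over $a$ with (13) gives $1+\sigma b\phi$. Averaging this density over any one $y_i$ gives $1$, so proper subsets are uniform. Under the uniform distribution $\phi^2=1$ with probability $q$. The affinity is therefore $1-q+q\sqrt{1-b^2}\ge1-qb^2$. $\square$

#### B.3. Parameters

Let $b$ be the smallest integer power of two that is at least $\min\{1,\rho/r\}$, with $b=1$ if $r=0$. Then $b\le1$, $br\le2\rho$ and $\rho/b\le\max\{\rho,r\}\le1/4$. Set

$$d=\lceil k\rho b/\lambda\rceil,\qquad K=\binom k{d-1}.$$

Since $0<\rho<\lambda$, we have $1\le d\le k$. Choose the power of two $q$ for which $\kappa=qK$ lies in $(\rho/(2b),\,\rho/b]$. In particular $q\le\kappa\le1/4$. We claim that

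$$\kappa(1-b)\le r,\qquad\frac{\kappa b^2k}{d}\le\lambda,\qquad\frac{\kappa b(d-1)}{k}\le\beta. \tag{14}$$

For the first inequality, $b<1$ implies $\rho<r$, and hence $\kappa\le r$. The second follows from $\kappa b\le\rho$ and the definition of $d$. For the third there are two cases:

- If $\rho$ is at most the first or second number in (12), then $\rho^2b\le\beta\lambda$. The left side is at most $\rho^2b/\lambda\le\beta$.
- If $\rho$ is at most the third or fourth number, then $\rho b\le\lambda/k$. So $d=1$ and the left side is zero.

#### B.4. The learner and its stability

Let $N=5n^2$, and call the elements of $\{1,\dots,2N\}$ *names*. Every set $e$ of $d$ names is a group with its own key. The keys are parameters of the data distribution, and are not given to the learner or to the test.

An example with name $x$ contains:

- the name $x$;
- a fresh share of member $x$ for every group $e\ni x$;
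- $K$ spare Bernoulli$(p_-)$ bits;
- a label $o$, equal to $0$ in $I$ and to $\Delta$ in $J$.

Given the keys and the name, all shares and spare bits are independent. The example space $\mathcal Z$ contains all tuples of this format, whether or not they are consistent with any keys. A prediction $\hat y\in\{0,1\}$ has loss $o+(1-\Delta)\hat y$. For $\Delta=0$ this is the zero-one loss.

For a sample $S$ of size at most $k$, let $\Lambda(S)$ be the set of names that occur in it exactly once. On an input with name $x$, the predictor $A_S$ proceeds as follows.

1. For each set of $d-1$ names in $\Lambda(S)\setminus\{x\}$, form a group $e$ by adding $x$. Decode the shares for $e$ held by the input and by the corresponding training examples. Record the bit $1\{\phi=1\}$.
2. Complete this list to exactly $K$ bits, using the first spare bits of the input.
3. Output the OR of the $K$ bits.

This algorithm is deterministic and symmetric.

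Fix any keys, any sample $S$ and any input name $x$. The $K$ bits are independent, because they use distinct fresh components of the input. By Lemma 7(a), each has mean $p_-$ or $p_+$. If $i$ of them have mean $p_+$, the mean prediction is

$$G(i)=1-(1-p_+)^i(1-p_-)^{K-i}.$$

Since $p_+-p_-=qb$ and $p_\pm\le q$, for $0\le i<K$ we have

$$qb(1-\kappa)\le G(i+1)-G(i)\le qb. \tag{15}$$

Deleting one example adds at most one name to $\Lambda(S)$ or removes at most one. The examples attached to the other names in $\Lambda(S)$ are unchanged. So $i$ changes by at most $\binom{k-1}{d-2}=K(d-1)/k$, which is zero when $d=1$. By (15) and (14), the mean prediction changes by at most $\kappa b(d-1)/k\le\beta$.

Averaging over $x$ shows that $A$ has error stability $\beta$ for every choice of keys and every distribution of names.

#### B.5. Two priors on streams

*Prior 0.* The keys are independent and uniform of type $+1$. In both windows, names are i.i.d. uniform on $\{1,\dots,2N\}$. The two windows differ only in their labels. Hence $R_J(f)-R_I(f)=\Delta$, and $\mathcal H_0$ always holds. If $\Delta=0$, every stream in this prior is i.i.d.

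*Prior 1.* Draw a uniform set $X$ of $N$ names. Given $X$, the keys are independent and uniform, of type $-1$ for $e\subseteq X$ and of type $+1$ otherwise. Names are i.i.d. uniform on $X$ in the training window, and i.i.d. uniform on its complement in the test window.

Let $P_0$ and $P_1$ be the resulting laws of the data. Let $E$ be the event that all $n$ names are distinct. Under both laws, $E$ has probability at least $1-n^2/(2N)=0.9$.

Consider Prior 1 on the event $E$. The training shares are consistent with the keys. By Lemma 7(a), all $K$ bits have mean $p_-$ for an input name in $X$. For an input name outside $X$, no spare bit is used and all $K$ bits have mean $p_+$. By (14) and (15),

$$R_I(f)=(1-\Delta)G(0)\le Kp_-=\frac{\kappa(1-b)}2\le r,$$

$$R_J(f)-R_I(f)-\Delta=(1-\Delta)\big(G(K)-G(0)\big)\ge\tfrac34\,\kappa b\,(1-\kappa)\ge\tfrac9{32}\rho\ge\gamma .$$

So under Prior 1, the event $E$ implies both $\mathcal H_1$ and $R_I(f)\le r$.

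#### B.6. The priors are hard to distinguish

Condition on $E$. Under either prior, the tuple of names is uniform among tuples of distinct names, by invariance under relabeling. Fix this tuple, and under Prior 1 also fix $X$. The labels and spare bits have the same law under both priors, independently of the shares.

The observed shares of different groups are independent, and each member supplies at most one share to each group. Lemma 7(b) leaves three cases:

- If some member of $e$ is unobserved, the observed shares for $e$ are uniform under both priors.
- If all members are observed and one lies in the test window, the type is $+1$ under both priors.
- If all members lie in the training window, the type is $+1$ under Prior 0 and $-1$ under Prior 1.

These laws do not depend further on $X$. Only the $\binom kd\le Kk/d$ groups in the last case distinguish the priors. By Lemma 7(b) and (14),

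$$\operatorname{aff}\big(P_0(\cdot\mid E),P_1(\cdot\mid E)\big)^2\ge(1-qb^2)^{2Kk/d}\ge e^{-4\kappa b^2k/d}\ge e^{-4\lambda}.$$

By (10) and (11), every test satisfies

$$P_0(\text{alarm})+P_1(E\text{ and no alarm})\ge0.45\,e^{-4\lambda}>2\delta .$$

One of the two terms exceeds $\delta$. That term is an average over its prior, so it exceeds $\delta$ for some fixed choice of the hidden parameters. This choice defines a stream of independent examples, identically distributed within each window, on which $A$ has error stability $\beta$. By Section B.5, it is the stream required by the theorem. $\square$
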